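# The Exact Value of a Prior in Anytime-Valid Inference for Bounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-assisted confidence sequences use a prior to choose bets against each candidate mean, and stay valid when the prior is wrong. Their known guarantee, first-order log-optimality, is shared by methods that use no prior. It therefore does not say what a prior is worth, or whether it is being used well. We answer both questions for i.i.d. observations in $[0,1]$.

For an arbitrary prior, parametric or not, we prove a Clarke–Barron limit theorem for the largest expected log-evidence of any valid procedure. No regularity conditions are needed. The constant term is the conditional entropy of the oracle bet given the least favourable null distribution. A single e-process attains it to any prescribed accuracy. We also find the exact limiting loss of every betting strategy, for general weakly closed nulls. Betting with the posterior predictive loses a positive constant under Dirichlet-process priors with a beta base, and a polynomial factor of evidence under the beta working model. Finally, we identify the sharp correction to the Bayesian empirical likelihood Bayes factor, and show that an endpoint-augmented Bayesian bootstrap is anytime-valid without correction.

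## 1 Introduction

An analyst who monitors a bounded mean $\mu^*$ as data arrive needs sets $C_{\alpha,n}$ such that

$$
\Pr(\mu^*\in C_{\alpha,n}\text{ for all }n\ge1)\ge1-\alpha \tag{1}
$$

under every distribution on $[0,1]$. The usual construction accumulates evidence against each candidate $\mu$ and discards the candidate when the evidence exceeds $1/\alpha$.

Kilian, Cortinovis and Caron [1] bring prior information into this construction. They multiply factors $1+\lambda_i(X_i-\mu)$ and choose each $\lambda_i$ to maximise expected log-growth under a Bayesian predictive. Their experiments show that good priors help, and they prove that every consistent predictive attains the oracle growth rate. That rate does not depend on the prior. Two questions remain: how much evidence can a given prior deliver, and does predictive betting deliver it?

Our answers use a change of coordinates. Every law $Q\ne\delta_\mu$ on $[0,1]$ can be written in exactly one way as

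$$
Q(dx)=\{1+\lambda_Q(x-\mu)\}\,P_Q(dx),
$$

where $P_Q$ has mean $\mu$ and the factor is nonnegative on $[0,1]$. Here $\lambda_Q$ is the oracle bet and $P_Q$ is the least favourable null.

Ignorance of $\lambda_Q$ is costly. Locating $P_Q$ to any fixed accuracy is almost free, because every other null is refuted at a faster exponential rate. A valid procedure can therefore wait until $P_Q$ is approximately known, and then report the wealth of a bettor who had that knowledge from the start. We call this *retroactive betting*.

Let $V_n(\Pi)$ be the largest prior-expected log-evidence of any valid procedure that sees $n$ observations. We prove that

$$
V_n(\Pi)=n\,\mathbb E\,\mathrm{KL}(Q\|P_Q)-\frac p2\log\frac n{2\pi e}-h(\Pi)+o(1). \tag{2}
$$

Here $p$ is the prior probability that the oracle bet is interior, and $h(\Pi)$ is the conditional entropy of $\lambda_Q$ given $P_Q$, measured in Fisher units. When $h(\Pi)=-\infty$, (2) means that $V_n$ exceeds the first two terms by an amount tending to infinity.

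The paper establishes four things.

- Expansion (2) holds for every prior without an atom at $\delta_\mu$. When $h(\Pi)$ is finite, anytime validity costs less than any $\varepsilon>0$.
- The limiting loss of every betting strategy is an explicit sum of relative entropies. This result extends to general weakly closed nulls.
- A Kraft inequality, one for each null distribution, describes which levels of evidence can be attained simultaneously at all alternatives.
- These results have concrete consequences for the three kinds of prior information in [1]: a beta model, a Dirichlet process, and a prior on the mean alone.

Section 2 places the results in the literature and Section 3 fixes notation. Section 4 states the main theorems, which Section 5 applies to specific priors. Sections 6 and 7 cover extensions and limitations. All proofs are in Appendix A.

## 2 Related work

**Betting and first-order optimality.** Betting confidence sequences are developed in [2, 3], the latter through the universal portfolio of Cover and Ordentlich [4]. Optimal growth rates are now known in great generality [5, 6, 7]. In particular, Degenne and Serré [7] find the first-order growth of the optimal e-variable against a prior. Orabona [8] compares mixing distributions on the bet through expected rejection times. Clerico [9] proves that betting martingales dominate all e-processes under a conditional-mean null, and that this fails under the i.i.d. null. We compute the limiting size of that failure for every prior.

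**Second-order theory.** The quantity $V_n$ is the growth-rate optimal value of [10, 11] for a Bayes mixture. For a simple null and a smooth parametric alternative, its expansion follows from Clarke and Barron [12], with a converse going back to Rissanen [13].

The closest work is that of Hao and Grünwald [14]. They raise the question of how much is lost by optimising one observation at a time, and obtain expansions to $o(1)$ for exponential-family nulls. Our null is nonparametric and our prior may be infinite-dimensional. Corenflos [15] shows that anytime validity can carry an iterated-logarithm price for composite nulls. Theorem 2 gives a large class of problems where the price is arbitrarily small.

Our construction is an infimum of martingales, a form studied in [16]. Spending a small part of the budget to localise a nuisance parameter is the idea of Berger and Boos [17] for p-values.

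**Dirichlet processes and empirical likelihood.** The link between Dirichlet means and products of linear factors is due to Cifarelli and Regazzini [18]. Prior–posterior ratios give confidence sequences under a correctly specified likelihood [19]. Proposition 4 needs no likelihood. It is a sequential relative of Gaffke's fixed-sample test, whose validity was proved in [20]. For empirical likelihood and its Bayesian use, see [21, 22].

## 3 Background on e-processes and least favourable nulls

Let $\mathcal X$ be a compact metric space and $\mathcal P$ a nonempty, weakly closed set of laws on it. We write $Pf=\int f\,dP$. The main case is $\mathcal X=[0,1]$ with $\mathcal P=\mathcal P_\mu$, the laws with a given mean $\mu\in(0,1)$.

**Three classes of procedures.**

- An *e-variable* is a statistic $S(X_{1:n})\in[0,\infty]$ with $P^nS\le1$ for all $P\in\mathcal P$.
- An *e-process* is a nonnegative adapted process with expectation at most one at every bounded stopping time, under every $P^\infty$ with $P\in\mathcal P$.
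- A *betting process* is a product $W_n=\prod_{i\le n}e_i(X_{1:i})$ of finite nonnegative Borel factors with $\int e_i(x_{1:i-1},x)P(dx)\le1$ for all histories and all $P\in\mathcal P$.

Betting processes are e-processes, and each term of an e-process is an e-variable. Given an e-process $E_n(\mu)$ for each $\mathcal P_\mu$, the sets $\{\mu:E_n(\mu)\le1/\alpha\}$ satisfy (1).

**Bayes log-optimality.** Let $\mathbb E$ denote expectation when $Q\sim\Pi$ and the observations are i.i.d. from $Q$. Define

$$
V_n(\Pi)=\sup\{\mathbb E\log S(X_{1:n}):S\text{ is an e-variable}\},\qquad K(Q)=\min_{P\in\mathcal P}\mathrm{KL}(Q\|P).
$$

The prior enters only this measure of power. Validity is required under the whole null. When the minimiser in $K(Q)$ is unique, we call it $P_Q$. This map has a Borel graph and is therefore measurable.

**Coordinates for bounded means.** Put $Y=X-\mu$ and $I=[\lambda_-,\lambda_+]=[-1/(1-\mu),1/\mu]$, with interior $I^\circ$. For $P\in\mathcal P_\mu$ and $\lambda\in I$, let

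$$
Q_{P,\lambda}=(1+\lambda Y)P,\qquad L_n(\lambda)=\prod_{i=1}^n(1+\lambda Y_i),\qquad \sigma_P^2=PY^2 .
$$

The next statement is a form of the duality of Honda and Takemura [23].

**Proposition 1 (Coordinates).** *Each law $Q\ne\delta_\mu$ on $[0,1]$ equals $Q_{P,\lambda}$ for exactly one pair $(P,\lambda)=(P_Q,\lambda_Q)$ in $\mathcal P_\mu\times I$. The law $P_Q$ is the unique minimiser in $K(Q)$. The bet $\lambda_Q$ maximises $Q\log(1+\lambda Y)$, with maximum $K(Q)$. Both depend continuously on $Q$.*

We call $\{Q_{P,\lambda}:\lambda\in I\}$ the *fibre* of $P$. Its Fisher information satisfies

$$
J_P(\lambda)=P\frac{Y^2}{1+\lambda Y}\le J^*(\lambda):=\frac1{(\lambda_+-\lambda)(\lambda-\lambda_-)},\qquad\lambda\in I^\circ. \tag{3}
$$

Indeed, the integrand is convex in $x$, and $J^*$ is the value at the Bernoulli law. Hence

$$
\nu_P(d\lambda)=\sqrt{J_P(\lambda)}\,d\lambda+\delta_{\lambda_-}+\delta_{\lambda_+}
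$$

has total mass between $2$ and $\pi+2$.

A *betting martingale* has factors $1+\widehat\lambda_iY_i$ with predictable $\widehat\lambda_i\in I$. The predictive-assisted martingale $W^\Pi$ of [1], taken without truncation, uses the oracle bet of the posterior predictive. It maximises each term of $\mathbb E\log W_n$, so it is the best betting martingale under $\Pi$ at every $n$.

## 4 Optimal Bayes-assisted e-processes

Suppose the statistician were told $P_Q$ and had to be valid under that law only. The optimal expected log-evidence would be

$$
A_n=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{1:n}\mid P_Q)\,\big\|\,P_Q^n\big)\le n\,\mathbb EK(Q).
$$

To imitate this informed statistician, fix a sequence $(g_k)_{k\ge1}$ that is uniformly dense in the positive continuous functions on $\mathcal X$. Given an e-process $S_n(P)$ for each single null $P$, define

$$
U_n(P)=\sum_{k\ge1}2^{-k}\prod_{i=1}^n\frac{g_k(X_i)}{Pg_k},\qquad
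G_n=\inf_{P\in\mathcal P}\{(1-\varepsilon)S_n(P)+\varepsilon U_n(P)\}. \tag{4}
$$

The infimum makes $G$ valid for all of $\mathcal P$. The term $U_n$ eventually confines the infimum to any given neighbourhood of $P_Q$.

**Theorem 1 (Exact loss of betting).** *Let $\mathcal P$ be weakly closed. Assume that $\mathbb EK(Q)<\infty$ and that $P_Q$ is unique $\Pi$-almost surely. Let $W$ be any betting process with $\mathbb E\log W_n>-\infty$ for all $n$. Then $V_n(\Pi)\le A_n$, the sequence $A_n-\mathbb E\log W_n$ increases to a limit $\Delta(W)\in[0,\infty]$, and*

$$
V_n(\Pi)-\mathbb E\log W_n\longrightarrow\Delta(W).
$$

*For every $D<\Delta(W)$ there are $\varepsilon>0$ and an e-process $E$ such that $E_n\ge\varepsilon W_n$ on every path and $\liminf_n\mathbb E\log(E_n/W_n)\ge D$.*

Thus the limiting advantage of the best e-variable over any bettor equals that of a statistician who knows $P_Q$. If some bettor has finite loss, then $V_n=A_n-o(1)$.

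For the rest of Sections 4 and 5, take $\mathcal P=\mathcal P_\mu$ and assume $\Pi\{\delta_\mu\}=0$. The assumptions on $\Pi$ in Theorem 1 then hold automatically. Let $\Pi_P$ be the conditional law of $\lambda_Q$ given $P_Q=P$, and define

$$
p=\Pi(\lambda_Q\in I^\circ),\qquad h(\Pi)=-\mathbb E\log\frac{d\Pi_{P_Q}}{d\nu_{P_Q}}(\lambda_Q)\in[-\infty,\log(\pi+2)].
$$

We set $h(\Pi)=-\infty$ if absolute continuity fails with positive probability.

**Theorem 2 (Exact value of a prior).** *For every such prior,*

$$
n\,\mathbb EK(Q)-\frac p2\log\frac n{2\pi e}-V_n(\Pi)\longrightarrow h(\Pi).
$$

*For every real $h'>h(\Pi)$ there is a single e-process $E$ with*

$$
\mathbb E\log E_n\ge n\,\mathbb EK(Q)-\frac p2\log\frac n{2\pi e}-h'
$$

*for all large $n$. On every path, $E_n$ is at least a fixed positive multiple of the universal-portfolio wealth.*

The uncertainty in $P_Q$ incurs no charge, even when it is infinite-dimensional. Only the uncertainty left along the fibre matters.

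There is also a version without a prior. Under $Q$, define the benchmark

$$
T_n=\begin{cases}\sqrt{2\pi/n}\,\max_{\lambda\in I}L_n(\lambda),&\lambda_Q\in I^\circ,\\ L_n(\lambda_Q),&\lambda_Q\in\{\lambda_-,\lambda_+\}.\end{cases}
$$

A *profile* is a bounded function $w\ge0$ on $\mathcal P_\mu\times I$ whose restrictions to $\mathcal P_\mu\times I^\circ$ and to $\mathcal P_\mu\times\{\lambda_\pm\}$ are continuous. We write $o_{\Pr}$ and $O_{\Pr}$ for orders in probability.

**Theorem 3 (Attainable evidence).**

*(i) Let $w$ be a profile with $\int w(P,\lambda)\nu_P(d\lambda)\le1$ for all $P\in\mathcal P_\mu$. For every $\varepsilon\in(0,1)$ there is an e-process such that, under every $Q\neq\delta_\mu$,*

$$
\liminf_n E_n/T_n\ge(1-\varepsilon)\,w(P_Q,\lambda_Q)\quad\text{almost surely}.
$$

*(ii) Fix $P\in\mathcal P_\mu\setminus\{\delta_\mu\}$ and a Borel function $w\ge0$ on $I$. If e-variables $S_n$ satisfy $S_n/T_n\ge w(\lambda)-o_{\Pr}(1)$ under $Q_{P,\lambda}$ for every $\lambda$, then $\int w\,d\nu_P\le1$.*

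A universal portfolio uses one mixing distribution on the bet. Theorem 3 says that an i.i.d. procedure may use a different one on each fibre, and can do no more. The next result measures what existing methods give up.

**Corollary 1 (Predictive betting and portfolios).** *Let $\bar\lambda_i=\mathbb E[\lambda_Q\mid P_Q,X_{1:i-1}]$.*

*(i) A betting martingale with bets $\widehat\lambda_i$ has limiting loss*

$$
\Delta(W)=\sum_{i\ge1}\mathbb E\,\mathrm{KL}\big(Q_{P_Q,\bar\lambda_i}\,\big\|\,Q_{P_Q,\widehat\lambda_i}\big).
$$

*(ii) The portfolio $\int L_n\,d\varpi$ has limiting loss $\mathbb E\,\mathrm{KL}(\Pi_{P_Q}\|\varpi)$. Its minimum over $\varpi$ is the mutual information between $\lambda_Q$ and $P_Q$, which therefore also bounds $\Delta(W^\Pi)$.*

*(iii) If $\Pi$ is carried by mutually absolutely continuous laws, then $\Delta(W^\Pi)=0$ if and only if $\lambda_Q$ and $P_Q$ are independent.*

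## 5 Parametric, Dirichlet-process and empirical-likelihood priors

### 5.1 The beta working model

In the beta family, $P_Q$ locally determines $\lambda_Q$. Retroactive betting can then remove the logarithmic term, while ordinary betting cannot.

**Proposition 2 (Polynomial loss).** *Let $Q=\mathrm{Beta}(a,b)$, where $(a,b)$ has a continuous positive prior density on $(0,\infty)^2$. There is $c>0$ such that every betting martingale satisfies*

$$
\mathbb E\log W_n\le n\,\mathbb EK(Q)-c\log n .
$$

*A single e-process satisfies $\mathbb E\log E_n\ge n\,\mathbb EK(Q)-o(\log n)$.*

Even when its model and prior are correct, parametric predictive betting therefore forfeits a factor of at least $n^{c-o(1)}$ in geometric-mean evidence.

### 5.2 Dirichlet-process priors

Let $\beta$ be a finite measure on $[0,1]$ that charges both $[0,\mu)$ and $(\mu,1]$. Write $L_\beta(\lambda)=\exp\int\log(1+\lambda Y)\,d\beta$ for the wealth earned on the prior's pseudo-observations.

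**Proposition 3 (Value of a Dirichlet process).** *Under $\Pi=\mathrm{DP}(\beta)$, the events $\{\lambda_Q=\lambda_\pm\}$ are almost surely determined by $P_Q$. Outside these events, $\Pi_P$ has Lebesgue density proportional to $L_\beta J_P$. Hence*

$$
h(\Pi)=-\mathbb E\left[\mathbf 1\{\lambda_Q\in I^\circ\}\log\frac{L_\beta(\lambda_Q)\sqrt{J_{P_Q}(\lambda_Q)}}{\int_I L_\beta J_{P_Q}\,d\lambda}\right].
$$

*If $\beta$ is a multiple of a beta distribution, then $h(\Pi)$ is finite and $0<\Delta(W^\Pi)<\infty$.*

The same change of variables gives a finite-sample result. Fix $a,b>0$, and let $f_n$ be the density of the mean of a draw from $\mathrm{DP}(a\delta_1+b\delta_0+\sum_{i\le n}\delta_{X_i})$. We use the version obtained by integrating the Dirichlet density over slices of constant mean. In particular, $f_0$ is the $\mathrm{Beta}(a,b)$ density.

**Proposition 4 (An anytime-valid Bayesian bootstrap).** *For every sequence in $[0,1]$ and every $\mu\in(0,1)$,*

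$$
\frac{f_0(\mu)}{f_n(\mu)}\le\int_0^1L_n\!\left(\frac{u-\mu}{\mu(1-\mu)}\right)f_0(u)\,du .
$$

*Consequently the sets $\{\mu:f_n(\mu)\ge\alpha f_0(\mu)\}$ satisfy (1) whenever $\mu^*\in(0,1)$.*

The right-hand side is the informed universal portfolio of [1], so these sets are no smaller than that method's. The new fact is that the posterior density itself is anytime-valid for every bounded distribution.

### 5.3 Bayesian empirical likelihood

Let $\psi$ be a continuous positive prior density for the mean on $[0,1]$. Let $\mathcal R_n(u)$ be Owen's empirical likelihood ratio for the mean $u$. The associated Bayes factor is

$$
B_n^\psi=\frac{\int\mathcal R_n(u)\psi(u)\,du}{\mathcal R_n(\mu)}.
$$

Call $Q\ne\delta_\mu$ *interior* if $\lambda_Q\in I^\circ$. For such $Q$, let

$$
\rho(Q)=\mathrm{Corr}_Q\Big(X,\frac{Y}{1+\lambda_QY}\Big)\in(0,1].
$$

**Proposition 5 (Sharp correction).**

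*(i) For every $\psi$ and $\varepsilon\in(0,1)$ there is an e-process with $\liminf_nE_n/B_n^\psi\ge(1-\varepsilon)\rho(Q)$ almost surely, under every interior $Q$.*

*(ii) Let $r(Q)\ge0$ be continuous along fibres. Suppose that for every $\psi$ there are e-variables with $S_n/B_n^\psi\ge r(Q)-o_{\Pr}(1)$ under every interior $Q$. Then $r\le\rho$.*

The correction equals one exactly when $Q$ has mean $\mu$ or has two support points. Otherwise it is strictly smaller than one.

## 6 Extensions beyond scalar means

Theorem 1 uses nothing specific to means. For a convex null, strict convexity of $-\log$ shows that all minimisers in $K(Q)<\infty$ have the same $Q$-absolutely continuous part. The uniqueness assumption therefore holds whenever one minimiser is absolutely continuous with respect to $Q$.

This includes vector means on a compact convex set with an interior oracle bet, where $P_Q=Q/\{1+\lambda_Q^\top(x-\mu)\}$. Under the same condition, it includes nulls defined by any family of continuous moment inequalities. In these settings Theorem 1 gives the limiting loss of the one-step-optimal process discussed in [14]. We have proved Theorems 2 and 3 only for scalar means.

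## 7 Discussion and limitations

Predictive betting is the best way to bet with a prior, but it is generally not the best way to use one. For i.i.d. data, the value of a prior is governed by what it says about the oracle bet once the least favourable null is known.

The gains rely on the i.i.d. assumption. By [9], they are unavailable to e-processes that must be valid under every process with constant conditional mean. Coverage is nonasymptotic, but the power statements are asymptotic and concern a fixed candidate mean, so they do not determine the width of the resulting confidence sequence. When $h(\Pi)=-\infty$, Theorem 2 gives divergence without a rate. Finally, we have not developed an efficient algorithm for (4), or studied the sample size at which its advantage appears.

## A Proofs

We use the Donsker–Varadhan formula [24, Lemma 1.4.3]. For a probability measure $M$ and a nonzero finite measure $\nu$ on a compact metric space,

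$$
\mathrm{KL}(M\|\nu)=\sup_{\phi\text{ continuous}}\{M\phi-\log\nu e^\phi\}.
$$

We also use Gibbs' inequality: $M\log S\le\mathrm{KL}(M\|\nu)$ for Borel $S\ge0$ with $\nu S\le1$.

### A.1 Proof of Proposition 1

Let $\lambda$ maximise the concave, upper semicontinuous function $Q\log(1+\lambda Y)$ on $I$, and put $g=1+\lambda Y$. The maximum is nonnegative, so $g>0$ $Q$-almost surely. Note that $1/g=1-\lambda Y/g$.

If $\lambda\in I^\circ$, then $Q[Y/g]=0$. Thus $P=Q/g$ is a probability measure with mean $\mu$.

If $\lambda=\lambda_+$, then $g=x/\mu$, and the one-sided derivative gives $Q[Y/g]\ge0$. Hence $Q[1/g]\le1$. The law $P=Q/g+(1-Q[1/g])\delta_0$ has mean $\mu$ and satisfies $gP=Q$. The case $\lambda=\lambda_-$ is symmetric.

Now take any representation $Q=gP$ with $g=1+\lambda Y$. For $P'\in\mathcal P_\mu$, the measure $gP'$ is a probability measure, and

$$
\mathrm{KL}(Q\|P')=Q\log g+\mathrm{KL}(Q\|gP').
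$$

So $K(Q)=Q\log g$, and $P'$ is a minimiser exactly when $gP'=gP$. Since $g$ has at most one zero, this forces $P'=P$. As $P\ne\delta_\mu$, the bet is determined too.

Finally, if $Q_k\to Q$, every limit point of $(P_{Q_k},\lambda_{Q_k})$ represents $Q$. Compactness and uniqueness give continuity. ∎

### A.2 Two general lemmas

**Lemma 1 (Localisation).** *Suppose $S_n(P)$ is continuous in $P$, Borel in the data, and an e-process for the null $\{P\}$. Then $G$ in (4) is an e-process for $\mathcal P$. Suppose also that $K(Q)<\infty$ and $P_Q$ is unique. Then for every open neighbourhood $O$ of $P_Q$, $Q$-almost surely,*

$$
G_n\ge(1-\varepsilon)\inf_{P\in O}S_n(P)\quad\text{for all large }n.
$$

*Proof.* If the sum defining $U_n$ is truncated, the expression in (4) is continuous in $P$, so its infimum is Borel. By compactness, these infima increase to $G_n$, which is therefore Borel. Under $P^\infty$, $U_n(P)$ is a martingale with mean one, and $G_n\le(1-\varepsilon)S_n(P)+\varepsilon U_n(P)$. This proves validity.

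For each $P\notin O$ we have $\mathrm{KL}(Q\|P)>K(Q)$. By Donsker–Varadhan, some $k$ satisfies $Q\log g_k-\log Pg_k>K(Q)$. This condition is open in $P$. Compactness of $\mathcal P\setminus O$ gives a finite set $F$ and $\eta>0$ with

$$
\max_{k\in F}\{Q\log g_k-\log Pg_k\}\ge K(Q)+2\eta\qquad(P\notin O).
$$

By the strong law, eventually $\inf_{P\notin O}U_n(P)\ge e^{n(K(Q)+\eta)}$.

On the other hand, $S_n(P_Q)/\prod_{i\le n}(dQ/dP_Q)(X_i)$ has $Q$-expectation at most one. By Markov's inequality and Borel–Cantelli, it is eventually at most $n^2$. Thus $S_n(P_Q)\le e^{nK(Q)+o(n)}$ almost surely. Eventually, every $P\notin O$ therefore contributes at least $S_n(P_Q)$ to the infimum in (4), and the claim follows. ∎

**Lemma 2 (Continuous approximation).** *Let $\mathcal Z$ be compact metric. Let $(P,Z)$ be a random element of $\mathcal P\times\mathcal Z$, and $M_P$ the conditional law of $Z$. Let $P\mapsto\nu_P$ be a weakly continuous family of nonzero finite measures on $\mathcal Z$. If $d<\mathbb E\,\mathrm{KL}(M_P\|\nu_P)$, there is a continuous $w>0$ such that $\int w(P',z)\nu_{P'}(dz)=1$ for all $P'\in\mathcal P$ and $\mathbb E\log w(P,Z)>d$.*

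*Proof.* The expected divergence equals the divergence of $\mathrm{Law}(P,Z)$ from $\mathrm{Law}(P)\otimes\nu_P$. So some continuous $\phi$ satisfies $\mathbb E\phi-\log\mathbb E\,c(P)>d$, where $c(P)=\int e^{\phi(P,z)}\nu_P(dz)$. The function $c$ is continuous and positive. Take $w=e^\phi/c$ and use $\mathbb E\log c\le\log\mathbb Ec$. ∎

### A.3 Proof of Theorem 1

Gibbs' inequality, applied conditionally on $P_Q$, gives $V_n\le A_n$. By the chain rule and the same inequality,

$$
A_n-A_{n-1}=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_n\mid P_Q,X_{1:n-1})\,\|\,P_Q\big)\ge\mathbb E\log e_n. \tag{5}
$$

Hence $A_n-\mathbb E\log W_n$ is nonnegative and nondecreasing, and $V_n-\mathbb E\log W_n\le\Delta(W)$.

Fix $D<\Delta(W)$ and choose $m\ge1$ with $A_m-\mathbb E\log W_m>D$. Apply Lemma 2 with $Z=X_{1:m}$ and $\nu_P=P^m$. We obtain a continuous $w>0$ with $P^mw(P,\cdot)=1$ for all $P$, and an $\varepsilon>0$, such that

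$$
\mathbb E\log w(P_Q,X_{1:m})-\mathbb E\log W_m+2\log(1-\varepsilon)>D. \tag{6}
$$

Now replace the first $m$ bets, setting

$$
S_n(P)=\mathbf 1\{n\ge m\}\,w(P,X_{1:m})\prod_{i=m+1}^ne_i .
$$

Under $P^\infty$, this is dominated by a supermartingale starting at one, namely the process that equals the conditional expectation of $w(P,X_{1:m})$ before time $m$ and $S_n(P)$ afterwards.

Form $G$ as in (4) and put $E_n=(1-\varepsilon)G_n+\varepsilon W_n$. Apply Lemma 1 along a shrinking sequence of neighbourhoods of $P_Q$. By continuity of $w$,

$$
\liminf_n\frac{E_n}{W_n}\ge(1-\varepsilon)^2\,\frac{w(P_Q,X_{1:m})}{W_m}\quad\text{almost surely}.
$$

Since $\log(E_n/W_n)\ge\log\varepsilon$, Fatou's lemma and (6) give $\liminf_n\mathbb E\log(E_n/W_n)\ge D$. Finally, $V_n\ge\mathbb E\log E_n$, and $D<\Delta(W)$ was arbitrary. ∎

### A.4 Proofs of Theorems 2 and 3

**Laplace approximation.** Let $Q=Q_{P,\lambda}\neq\delta_\mu$ with $\lambda\in I^\circ$. The function $\log L_n$ is concave. Near $\lambda$, the function $-n^{-1}(\log L_n)''$ converges uniformly, almost surely, to a continuous limit with value $J_P(\lambda)>0$ at $\lambda$. The score $Y/(1+\lambda Y)$ has mean zero and variance $J_P(\lambda)$.

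Laplace's method and the central limit theorem therefore give, for any integrable $v\ge0$ continuous at $\lambda$,

$$
\frac1{T_n}\int_IL_n v\longrightarrow\frac{v(\lambda)}{\sqrt{J_P(\lambda)}}\ \text{ a.s.},\qquad
\log\frac{\max L_n}{L_n(\lambda)}\Rightarrow\frac{\xi^2}2,\quad\xi\sim N(0,1). \tag{7}
$$

**Proof of Theorem 3(i).** Take $S_n(P)=\int L_n(\lambda)w(P,\lambda)\nu_P(d\lambda)$. This is a martingale under every null, starting from at most one. It is continuous in $P$ by (3) and dominated convergence. Let $E=G$.

Suppose $\lambda_Q$ is interior. The mixing density $w(P,\lambda)\sqrt{J_P(\lambda)}$ is jointly continuous at $(P_Q,\lambda_Q)$. Bound it below on a small product neighbourhood, apply Lemma 1 and (7), and then shrink the neighbourhood. If $\lambda_Q$ is an endpoint, use $S_n(P)\ge w(P,\lambda_Q)L_n(\lambda_Q)$ and Lemma 1 instead. ∎

To pass to expectations, let $\mathrm{UP}_n$ be the mixture of $L_n$ under the arcsine law on $I$. The bound of Cover and Ordentlich [4] for two assets states that, on every path, $\mathrm{UP}_n\ge\max L_n/(2\sqrt{n+1})$. Put

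$$
R_n=\{\mathrm{UP}_n+L_n(\lambda_-)+L_n(\lambda_+)\}/3 .
$$

**Lemma 3 (Passing to expectations).** *Suppose e-variables $S_n$ satisfy $S_n/T_n\ge w(Q)-o_{\Pr}(1)$ under $\Pi$-almost every $Q$, where $\log w(Q)$ is integrable. Then $S_n'=(1-\varepsilon)S_n+\varepsilon R_n$ satisfies*

$$
\liminf_n\Big\{\mathbb E\log S_n'-n\,\mathbb EK(Q)+\frac p2\log\frac n{2\pi e}\Big\}\ge\mathbb E\log w(Q)+\log(1-\varepsilon).
$$

*Proof.* Let $\iota=\mathbf 1\{\lambda_Q\in I^\circ\}$ and $\zeta_n=\log\{S_n'/L_n(\lambda_Q)\}+\frac\iota2\log n$. The term $R_n$ ensures that $\zeta_n\ge\log\{\varepsilon/(6\sqrt2)\}$. By the hypothesis and (7), $\zeta_n$ is also bounded below by variables that converge in distribution to

$$
\log\{(1-\varepsilon)w(Q)\}+\tfrac\iota2(\log2\pi+\xi^2),
$$

with $\xi$ independent of $Q$. Apply Fatou's lemma and use $\mathbb E\log L_n(\lambda_Q)=n\,\mathbb EK(Q)$. ∎

**Proof of Theorem 2: attainability.** Let $\mathcal Z$ be the disjoint union of $I$ and two isolated points. Represent interior bets in the first component and $\lambda_\pm$ by the isolated points. By (3), the family $\nu_P$ is weakly continuous on $\mathcal Z$.

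Lemma 2 gives a profile $w$, bounded away from zero, with $\int w(P,\cdot)\,d\nu_P=1$ and $\mathbb E\log w(P_Q,\lambda_Q)>-h'$. Apply Theorem 3(i) and then Lemma 3, with $\varepsilon$ small. The resulting e-process has the required expected logarithm and is at least $\varepsilon\,\mathrm{UP}_n/3$.

The converse needs an estimate that is uniform over all fibres, including their endpoints.

**Lemma 4 (Uniform tail bound).** *Fix $P\ne\delta_\mu$ and $\lambda\in I$. Put*

$$
\ell_n(\lambda')=\frac{L_n(\lambda')}{L_n(\lambda)},\qquad Z_n=\sqrt n\int_I\ell_n(\lambda')\sqrt{J_P(\lambda')}\,d\lambda' .
$$

*Under $Q_{P,\lambda}$, we have $\Pr(Z_n>z)\le Cz^{-1/2}$ for all $z>0$, with a universal constant $C$. Also, the mean of $\sqrt{\ell_n(\lambda')}$ tends to zero for each $\lambda'\ne\lambda$.*

*Proof.* Let $t(\lambda')=\int_\lambda^{\lambda'}\sqrt{J_P}$. Write $q_0=1+\lambda Y$, $q_1=1+\lambda'Y$, $q_s=(1-s)q_0+sq_1$ and $H^2=P(\sqrt{q_1}-\sqrt{q_0})^2$. Cauchy–Schwarz gives $(\sqrt{q_0}+\sqrt{q_1})^2\le q_s/\{s(1-s)\}$. Hence

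$$
|t(\lambda')|=\int_0^1\Big\{P\frac{(q_1-q_0)^2}{q_s}\Big\}^{1/2}ds\le H\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\pi H .
$$

The mean of $\sqrt{\ell_n(\lambda')}$ is therefore $(1-H^2/2)^n\le\exp\{-nt(\lambda')^2/(2\pi^2)\}$. This proves the last claim.

For integers $j$, define $\lambda_j$ by $t(\lambda_j)=j/\sqrt n$ whenever such a point exists. Fix an integer $r\ge1$. Each $\ell_n(\lambda')$ has mean at most one, so the contribution to $Z_n$ from $|t|\le r/\sqrt n$ has mean at most $2r$.

Let $\Sigma=\sum_{|j|\ge r}\sqrt{\ell_n(\lambda_j)}$. If $\Sigma<1$, each of these $\ell_n(\lambda_j)$ is below $\ell_n(\lambda)=1$. By log-concavity, $\ell_n\le\ell_n(\lambda_j)$ beyond $\lambda_j$. The rest of $Z_n$ is then at most $\sum_{|j|\ge r}\ell_n(\lambda_j)<1$. Two applications of Markov's inequality give

$$
\Pr(Z_n>r^2+1)\le\frac2r+2\sum_{j\ge r}e^{-j^2/(2\pi^2)},
$$

which implies the tail bound. ∎

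**Proof of Theorem 2: converse.** We may assume $h(\Pi)>-\infty$. Write $(P,\lambda)=(P_Q,\lambda_Q)$, $w=d\Pi_P/d\nu_P$ and $\bar L_n=\int L_n\,d\Pi_P$. Then $A_n=\mathbb E\log\bar L_n$. Given $(P,X_{1:n})$, the posterior density of $\lambda$ with respect to $\nu_P$ is $wL_n/\bar L_n$.

Fix $M\ge1$. Let $c_n$ equal $\sqrt n$ on $I^\circ$ and $M$ at the endpoints. The probability density proportional to $c_nL_n$ takes the value $c_n(\lambda)/D_n$ at $\lambda$, where

$$
D_n=Z_n+M\ell_n(\lambda_-)+M\ell_n(\lambda_+).
$$

By Gibbs' inequality, its expected logarithm is at most that of the posterior density. Thus

$$
n\,\mathbb EK(Q)-A_n\ge h(\Pi)+\frac p2\log n-\mathbb E[\iota\log D_n]-\mathbb E[(1-\iota)\log(D_n/M)]. \tag{8}
$$

Lemma 4 and Markov's inequality give $\Pr(D_n>z)\le C_Mz^{-1/2}$, so $\log^+D_n$ is uniformly integrable. For interior $\lambda$, (7) and Lemma 4 give $D_n\Rightarrow\sqrt{2\pi}\,e^{\xi^2/2}$. Consequently

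$$
\limsup_n\mathbb E[\iota\log D_n]\le\frac p2\log(2\pi e).
$$

If $\lambda$ is an endpoint and $\lambda'$ is the other endpoint, then

$$
\log(D_n/M)\le\log(1+Z_n/M)+\sqrt{\ell_n(\lambda')} .
$$

Given $Q$, the first term has mean at most $\int_0^\infty Cz^{-1/2}(M+z)^{-1}dz=C\pi/\sqrt M$. The conditional mean of the second is at most one and tends to zero.

Insert these bounds in (8), and let $n\to\infty$ and then $M\to\infty$. Since $V_n\le A_n$, this proves the converse. ∎

**Proof of Theorem 3(ii).** By truncation and monotone convergence, we may assume that $w$ is bounded and that $z=\int w\,d\nu_P>0$. Take the prior on the fibre of $P$ with density $w/z$ relative to $\nu_P$. Then $\log w$ is integrable and $-h(\Pi)=\mathbb E\log w-\log z$. Lemma 3 and Theorem 2 give $-h(\Pi)\ge\mathbb E\log w+\log(1-\varepsilon)$ for every $\varepsilon\in(0,1)$. Hence $z\le1$. ∎

### A.5 Proof of Corollary 1

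(i) Given $(P_Q,X_{1:i-1})$, the law of $X_i$ is $Q_{P_Q,\bar\lambda_i}$. Substitute this in (5).

(ii) For the portfolio, $A_n-\mathbb E\log W_n$ is the expected divergence between the mixtures of $Q_{P_Q,\lambda}^n$ under $\Pi_{P_Q}$ and under $\varpi$. It increases to the corresponding divergence for infinite sequences. Given $P_Q$, the infinite sequence determines $\lambda$ through its limiting average $\mu+\lambda\sigma_{P_Q}^2$. The limit is therefore $\mathbb E\,\mathrm{KL}(\Pi_{P_Q}\|\varpi)$, which is minimised by the marginal law of $\lambda_Q$. Portfolios are betting martingales, so none does better than $W^\Pi$.

(iii) Independence gives zero loss by (ii). Conversely, suppose the loss is zero. By (i), $W_n^\Pi=\int L_n\,d\Pi_{P_Q}$ almost surely for every $n$. Let $Q_0\ne\delta_\mu$ be equivalent to $\Pi$-almost every $Q$. For almost every $P$, we then have, $Q_0^n$-almost everywhere,

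$$
W_n^\Pi=\sum_{k=0}^nm_k(P)\,s_k(Y_1,\dots,Y_n).
$$

Here $m_k(P)$ is the $k$th moment of $\Pi_P$ and $s_k$ is the $k$th elementary symmetric polynomial. The left side does not involve $P$, and $Y_1\cdots Y_n\ne0$ with positive probability. By induction, every $m_n(P)$ is almost surely constant. Moments determine laws on $I$, so $\Pi_P$ is almost surely constant. ∎

### A.6 Proof of Proposition 2

Write $\theta=(a,b)$, and let $(P_\theta,\lambda_\theta)$ be the coordinates of $Q_\theta=\mathrm{Beta}(a,b)$. Put $\tau=(\log X,\log(1-X))$ and $s=Y/(1+\lambda_\theta Y)$.

The set $\Theta^\circ=\{\theta:\lambda_\theta\in I^\circ\}$ contains every $\theta$ with mean $\mu$. By the implicit function theorem applied to $Q_\theta s=0$, it is open, and on it

$$
\nabla\lambda_\theta=\mathrm{Cov}_\theta(\tau,s)/J_{P_\theta}(\lambda_\theta).
$$

**Betting.** The loss of step $i$ relative to the oracle is $\mathrm{KL}(Q_\theta\|Q_{P_\theta,\widehat\lambda_i})$. By Pinsker's inequality, it is at least $\frac12(P_\theta|Y|)^2(\widehat\lambda_i-\lambda_\theta)^2$.

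Fix a compact box in $\Theta^\circ$. On it, $P_\theta|Y|$ and the prior density are bounded away from zero. So is $\partial_a\lambda_\theta$, because $s$ and $\log x$ are both strictly increasing.

For fixed $b$, give $a$ a smooth density $\varphi$ on its side of the box, vanishing at the ends and with finite Fisher information $\mathcal I_\varphi$. Let $\mathcal I_a$ be the model's Fisher information for $a$. The van Trees inequality [25] bounds the $\varphi$-average mean squared error of $\widehat\lambda_i$ below by

$$
\frac{(\int\partial_a\lambda_\theta\,\varphi\,da)^2}{(i-1)\int\mathcal I_a\,\varphi\,da+\mathcal I_\varphi}\ge\frac{c'}i .
$$

Integrate over $b$ and sum over $i$. The loss outside the box is nonnegative, so the first claim follows.

**The e-process.** Fix $\theta_0\in\Theta^\circ$. The derivative of $P_\theta$ in a direction $v\ne0$ is the signed measure

$$
\{v^\top(\tau-Q_\theta\tau)-(v^\top\nabla\lambda_\theta)s\}P_\theta .
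$$

It is nonzero, since $v^\top\tau$ is unbounded and $s$ is bounded. Hence there is a pair of polynomials $f$ for which $\theta\mapsto P_\theta f$ has invertible derivative at $\theta_0$. On a neighbourhood $N$ of $\theta_0$, we can therefore write $\lambda_\theta=\Lambda(P_\theta f)$ with $\Lambda:\mathbb R^2\to I$ Lipschitz.

Choose a box $\mathcal B\subset\mathbb R^3$ around $(\lambda_{\theta_0},0)$ such that $g=1+\lambda Y+\eta^\top f$ is bounded away from zero for $(\lambda,\eta)\in\mathcal B$. Shrink $N$ so that $(\lambda_\theta,0)$ stays in the interior of $\mathcal B$. Define two $P$-martingales, both continuous in $P$:

- $S_n(P)$ is the sum over $j\ge1$, with weights $1/\{j(j+1)\}$, of the averages of $L_n$ over $\{\lambda\in I:|\lambda-\Lambda(Pf)|\le2^{-j}\}$.
- $U_n'(P)$ is the average of $\prod_{i\le n}\{g(X_i)/Pg\}$ over $\mathcal B$.

Then $G_n'=\frac12\inf_P\{S_n(P)+U_n'(P)\}$ is an e-process. Work under $Q_\theta$ with $\theta\in N$, and put $d=Pf-P_\theta f$. All remainders below are uniform in $P$.

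Suppose $|d|\le n^{-1/2}\log n$. For large $n$, one of the intervals defining $S_n(P)$ has length $O(n^{-1/2}\log n)$, has index $j=O(\log n)$, and contains $[\lambda_\theta\pm n^{-1/2}]$. On the latter interval, $\log\{L_n/L_n(\lambda_\theta)\}=O_{\Pr}(1)$. Thus

$$
\log\{S_n(P)/L_n(\lambda_\theta)\}\ge-3\log\log n-O_{\Pr}(1).
$$

Suppose $|d|>n^{-1/2}\log n$. Take $\lambda=\lambda_\theta$ and $\eta=-\sqrt{(\log n)/n}\;d/|d|$. We have $Q_\theta[f/(1+\lambda_\theta Y)]=P_\theta f$ and $\log Pg\le\eta^\top Pf$. A Taylor expansion gives

$$
\sum_{i\le n}\log\frac{g(X_i)}{(1+\lambda_\theta Y_i)Pg}\ge-n\eta^\top d-O_{\Pr}(\log n)\ge(\log n)^{3/2}-O_{\Pr}(\log n).
$$

Moving $(\lambda,\eta)$ by $1/n$ changes this sum by $O(1)$, so averaging over $\mathcal B$ costs at most $3\log n+O(1)$.

Together, the two cases give $\log\{L_n(\lambda_\theta)/G_n'\}\le O_{\Pr}(\log\log n)$. Cover $\Theta^\circ$ by countably many such neighbourhoods. Let $E$ be a mixture, with positive weights, of the corresponding processes and $R_n$.

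For $n\ge2$, the variable $\log^+\{L_n(\lambda_\theta)/E_n\}/\log n$ is bounded by a constant. It tends to zero in probability for every $\theta$, with endpoint bets handled by $R_n$. Bounded convergence completes the proof. ∎

### A.7 Proofs of Propositions 3 and 4

**Finite support.** Let $\beta=\sum_{j\le m}\beta_j\delta_{x_j}$ with distinct atoms. Put $y_j=x_j-\mu$ and $g_j=1+\lambda y_j$. Consider the map $(\mathbf p,\lambda)\mapsto(\mathbf q,t)$ on $(0,\infty)^m\times I^\circ$ given by $q_j=g_jp_j$ and $t=\sum p_jy_j$. Its Jacobian has absolute value

$$
\left|\det\begin{pmatrix}\mathrm{diag}(g_j)&(p_jy_j)_j\\ y^\top&0\end{pmatrix}\right|=J_{\mathbf p}(\lambda)\prod_jg_j .
$$

The constraints $(\sum p_j-1,\sum p_jy_j)$ become $(\sum q_j-1,t)$ through the shear $(s,t)\mapsto(s+\lambda t,t)$, which has determinant one. The same Jacobian therefore applies after disintegrating Lebesgue measure along the constraints.

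Let $\mathsf D$ be the Dirichlet density, so that $\mathsf D(\mathbf q)=\mathsf D(\mathbf p)\prod_jg_j^{\beta_j-1}$. On $\{\lambda_Q\in I^\circ\}$, the law of $(P_Q,\lambda_Q)$ is then

$$
\mathsf D(\mathbf p)\,L_\beta(\lambda)\,J_{\mathbf p}(\lambda)\,d\mathbf p\,d\lambda. \tag{9}
$$

Here $d\mathbf p$ is the measure on the slice of mean $\mu$ for which $\int\mathsf D\,d\mathbf p$ is the density of the Dirichlet mean at $\mu$.

**Proof of Proposition 4.** Let $\beta_0=a\delta_1+b\delta_0$ and $\beta=\beta_0+\sum_{i\le n}\delta_{X_i}$. A draw $Q\sim\mathrm{DP}(\beta)$ charges both endpoints, so $\lambda_Q$ is interior and (9) has total mass one. Since $L_\beta=L_{\beta_0}L_n$, (3) gives

$$
1\le f_n(\mu)\int_IL_n(\lambda)L_{\beta_0}(\lambda)J^*(\lambda)\,d\lambda .
$$

The substitution $\lambda=(u-\mu)/\{\mu(1-\mu)\}$ turns $L_{\beta_0}J^*d\lambda$ into $f_0(u)\,du/f_0(\mu)$. This proves the inequality. Its right side is a martingale under the null, starting at one, so Ville's inequality gives coverage. ∎

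**Proof of Proposition 3.** We use three standard properties of the Dirichlet process [26, Chapter 4]:

- It is weakly continuous in its base measure.
- It has the stick-breaking representation.
- $Q(A)$ is beta distributed and independent of the normalised restrictions of $Q$ to $A$ and $A^c$.

*The interior density.* Let $\phi(P,\lambda,\lambda')$ be continuous, with compact support in $(\mathcal P_\mu\setminus\{\delta_\mu\})\times I^\circ\times I^\circ$. For finitely supported $\beta$, (9) shows that

$$
\mathbb E\int\{\phi(P_Q,\lambda_Q,\lambda')-\phi(P_Q,\lambda',\lambda_Q)\}L_\beta(\lambda')J_{P_Q}(\lambda')\,d\lambda'=0 .
$$

By Proposition 1, the integral is a bounded continuous function of $Q$. If $\beta_k\to\beta$ weakly, then $L_{\beta_k}\to L_\beta$ uniformly on compact subsets of $I^\circ$. The identity therefore extends to every $\beta$.

It says that, for almost every $P$, the product of $\Pi_P|_{I^\circ}$ and $L_\beta J_P\,d\lambda$ is symmetric. These two measures are thus proportional.

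*The endpoints.* By Section A.1, $\lambda_Q=\lambda_+$ exactly when $Q[\mu/X]\le1$. If $\beta\{0\}>0$, this event has probability zero. Otherwise $Q\{0\}=0$ almost surely, and $P_Q\{0\}>0$ exactly when $Q[\mu/X]<1$.

It remains to exclude equality. Split $[0,1]$ into two intervals of positive $\beta$-mass. Then

$$
Q[\mu/X]=Bm_1+(1-B)m_2, \tag{10}
$$

where $m_1<m_2\le\infty$ are the conditional means of $\mu/X$ on the two intervals, and $B$ is an independent beta variable. So $Q[\mu/X]=1$ has probability zero, and $P_Q$ determines whether $\lambda_Q=\lambda_+$. The other endpoint is symmetric. The formula for $h(\Pi)$ follows.

*A beta base.* On the interior event, write $J=J_{P_Q}(\lambda_Q)$ and $\sigma^2=\sigma_{P_Q}^2\le1$. Both are at least a constant times $QY^2$. For small $r>0$, we have $QY^2\ge r^2Q(|Y|>r)$, and the logarithm of this lower bound is integrable.

Since $1+\lambda Y\ge\min(x,1-x)$, we also have $J\le Qk$, where $k(x)=\min(x,1-x)^{-2}$. Let $v_j$ be the stick-breaking weights and $\bar\beta$ the normalised base. For small $s\in(0,1)$,

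$$
\mathbb E(Qk)^s\le\bar\beta(k^s)\sum_j\mathbb Ev_j^s<\infty .
$$

Hence $\log J$ and $\log\sigma^2$ are integrable on the interior event.

The function $L_\beta$ is bounded, and $\int L_\beta J_{P_Q}\ge c\sigma^2$. It follows that $h(\Pi)$ is finite. It also follows that $\mathbb E\,\mathrm{KL}(\Pi_{P_Q}\|\varpi)<\infty$ when $\varpi$ mixes the uniform law with the two endpoint masses. Corollary 1(ii) gives $\Delta(W^\Pi)<\infty$.

Finally, take the splitting point in (10) above $\mu$. Then $m_1<1$ and $m_2<\infty$, so $\lambda_Q=\lambda_+$ has positive probability. The same holds for $\lambda_-$. Thus $\bar\lambda_1$ is not constant, and the first term in Corollary 1(i) is positive. ∎

### A.8 Proof of Proposition 5

Let $Q=Q_{P,\lambda}$ be interior, with mean $u=\mu+\lambda\sigma_P^2$ and variance $\sigma_Q^2$. The covariance of $X$ with $Y/(1+\lambda Y)$ under $Q$ is $\sigma_P^2$. Hence

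$$
\rho(Q)=\frac{\sigma_P^2}{\sigma_Q\sqrt{J_P(\lambda)}},\qquad\text{and along the fibre}\qquad \rho(Q)\,\sigma_Q\sqrt{J_P(\lambda)}\,d\lambda=du. \tag{11}
$$

Almost surely, the maximiser of $L_n$ is eventually interior. It then solves the empirical-likelihood Lagrange equation, so $\mathcal R_n(\mu)=1/\max L_n$.

The function $\mathcal R_n$ is log-concave. For bounded data, its standard quadratic expansion [21] gives $\mathcal R_n(\bar X_n+t/\sqrt n)\to e^{-t^2/(2\sigma_Q^2)}$ almost surely, locally uniformly in $t$. Log-concavity supplies an exponential envelope, so dominated convergence yields

$$
B_n^\psi/T_n\longrightarrow\psi(u)\,\sigma_Q\quad\text{almost surely}. \tag{12}
$$

(i) Define

$$
w(P,\lambda)=\frac{\sigma_P^2\,\psi(\mu+\lambda\sigma_P^2)}{\sqrt{J_P(\lambda)}}=\rho(Q)\psi(u)\sigma_Q
$$

for interior laws, and set $w=0$ otherwise. Since $J_P\ge c\sigma_P^2$, we have $w\le C\sigma_P$, so $w$ is a profile. By (11), $\int w(P,\cdot)\,d\nu_P\le\int_0^1\psi=1$. Theorem 3(i) and (12) give the claim.

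(ii) Fix $P\ne\delta_\mu$. Apply Theorem 3(ii) with $w=r(Q)\psi(u)\sigma_Q$ on $I^\circ$ and $w=0$ at the endpoints. By (11) and (12),

$$
\int\frac{r(Q)}{\rho(Q)}\,\psi(u)\,du\le1,
$$

where the integral runs over the interior of the fibre, parametrised by its mean $u$. Let $\psi$ concentrate at any one of these means. Continuity of $r/\rho$ gives $r\le\rho$ at that point. ∎
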